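# Trading Views for Shots: Minimax Rates for Unsupervised Meta-Learning with K Latent Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Set-SimCLR splits $V$ views of an unlabeled image into two sets, contrasts them, and uses the learned set encoder to produce classifier weights from $S$ labeled shots per class. We ask how far any method with $V$ views can go. We work in the latent class model: views are conditionally i.i.d. given one of $K$ arbitrary classes on a finite input space, and meta-test tasks use the same classes. Unlabeled data and computation are unlimited. For every fixed $V\ge2$, we prove that the minimax excess classification error has order $\min\{1,\sqrt{K^{1/m}/S}\}$, where $m=\lfloor V/2\rfloor$. For $S\ge K^{21}$, we also determine the dependence on $V$: the error is $\sqrt{m(K^{1/m}-1)/S}$ up to absolute constants. Both rates are attained, without fine-tuning, by a set encoder built from the joint law of the two half-sets. In contrast, mean pooling followed by gradient descent on a linear head can require $\Omega(K)$ shots for every choice of base encoder.

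## 1 Introduction

Unsupervised meta-learning (UML) uses unlabeled data to reduce the number of labels that a later task needs. Augmentation-based methods do so by treating several views of one image as members of one class. The number of views is then a resource, and we would like to know how many labels it saves.

Set-SimCLR (Lee et al., 2023) makes this question concrete. It draws $V=8$ views, divides them into two sets of four, and trains a set encoder to match the halves. At meta-test, the encoder maps the support examples of each class to a row of a linear classifier. The generalization bound of Lee et al. (2023, Theorem 1) treats two latent classes and the instance-level loss, and it does not involve $V$. It therefore leaves open what more views can buy, whether dividing them in half wastes information, and whether mean pooling could replace the set encoder.

We study these questions in the $K$-class version of their data-generating process. Arbitrary classes can be identified only when $V\ge 2K-1$ (Vandermeulen & Scott, 2019), so the learner generally does not know the classes at meta-test. However, two sets of $m$ views confine them to a known algebraic set. We bound the statistical complexity of that set, and we construct $K$-class models on which no other use of the views does better.

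Our contributions, all for this model with unlimited unlabeled data and computation, are the following.

- We construct a set encoder with excess error $O(\sqrt{m(K^{1/m}-1)/S})$, where $m=\lfloor V/2\rfloor$. The bound needs no separation or linear independence of the classes, and it does not depend on the size of the input space.
- We prove lower bounds for all learners. They match for every $S$ when $V$ is fixed, and uniformly in $V$ when $S\ge K^{21}$. With eight views, $\Theta(K^{1/4}/\varepsilon^2)$ shots are necessary and sufficient for a small worst-case excess error $\varepsilon$.
- We give a model on which linear classifiers with weights in the span of the support features need $\Omega(K)$ shots, whatever the base encoder.

## 2 Related Work

**Contrastive Learning and Meta-Learning** The latent class analysis of contrastive learning is due to Saunshi et al. (2019), who also study averages over blocks of similar points. Tosh et al. (2021) show that two redundant views yield features on which linear prediction is nearly optimal. Shidani et al. (2024) develop objectives with many views. Meta-learning from few samples per task has been analyzed for mixed linear regression (Kong et al., 2020) and for halfspaces over a shared representation (Aliakbarpour et al., 2024). We are not aware of an earlier minimax rate in $K$, $V$ and $S$ for arbitrary classes.

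**Mixtures with Grouped Samples** Groups of size $2K-1$ are necessary and sufficient to identify an arbitrary $K$-component mixture (Rabani et al., 2014; Vandermeulen & Scott, 2019). Smaller groups suffice under linear independence assumptions (Vandermeulen & Saitenmacher, 2022). Our results measure how useful groups remain when identification fails.

**Zero Sets and Entropy** The closest earlier work is Diakonikolas & Kane (2020), from which we take the idea of confining $K$ hidden parameters to a variety determined by moments of order $2m$. They observe that it has dimension $O(mK^{1/m})$. Within radius $R$, they construct Euclidean $\varepsilon$-covers of size $(2RmK/\varepsilon)^{O(m^2K^{1/m})}$. Their result is algorithmic and also covers approximate zeros, whereas ours concerns the exact zero set. For a sharp statistical rate we need a local bound in Hellinger distance, without the extra factors of $m$ and $\log K$. Compton et al. (2026) prove such a local bound for convex hulls of densities, which corresponds to $m=1$.

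**Moment Matching** Our first lower bound uses the BCH sample spaces of Alon et al. (1986), which also underlie the cubature formulas of Kuperberg (2006). They fall short by a factor of $m$ in the dimension. We recover this factor for large $S$ with a different construction, whose sparse corrections resemble those of sparse-grid cubature (Novak & Ritter, 1999).

## 3 Method

We first define the problem, then describe the set encoder and state its guarantees. Throughout, $C$ denotes an absolute constant that may change between occurrences.

### 3.1 Problem Statement

Fix integers $K,V\ge2$ and $S\ge1$. A *model* on a finite set $\mathcal X$ consists of class distributions $P_1,\dots,P_K$ and class probabilities $\pi_1,\dots,\pi_K$, some of which may be zero. An unlabeled group consists of $V$ independent draws from $P_k$, where $k\sim\pi$ is hidden. Its law is
$$M_V=\sum_{k=1}^K\pi_kP_k^{\otimes V}.$$
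At meta-training, the learner receives $M_V$ itself. It can thus simulate any training procedure on any number of unlabeled groups.

At meta-test, two hidden classes $k_1,k_2$ are drawn independently from $\pi$. The learner receives $S$ independent examples from each, labeled 1 and 2, and outputs a possibly randomized classifier $\hat y:\mathcal X\to\{1,2\}$. The query label is uniform. The error of $\hat y$ in excess of the Bayes error is
$$\operatorname{exc}(\hat y)=\frac12\sum_{x}|P_{k_1}(x)-P_{k_2}(x)|\;\mathbb 1\{\hat y(x)\text{ is the less likely label at }x\}.\tag{1}$$
We study
$$\mathcal E(K,V,S)=\sup_{\mathcal X}\ \inf_{\text{learner}}\ \sup_{\text{model}}\ \mathbb E[\operatorname{exc}(\hat y)],$$
and we write
$$m=\lfloor V/2\rfloor,\qquad D=m\,(K^{1/m}-1).$$
The quantity $D$ solves $(1+D/m)^m=K$. It decreases from $K-1$ towards $\ln K$ as $m$ grows.

### 3.2 Set Representation from Two Halves

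**Candidate Classes** The joint law of a positive pair of $m$-view sets is $M_{2m}$. Regard it as a matrix with rows and columns indexed by $\mathcal X^m$. It equals $BB^\top$, where $B$ has columns $\sqrt{\pi_k}P_k^{\otimes m}$. Its column space is therefore
$$U=\operatorname{span}\{P_k^{\otimes m}:\pi_k>0\},\qquad \dim U\le K.$$
Every class of positive probability belongs to the known compact set
$$\mathcal C=\{\text{distributions }P\text{ on }\mathcal X:\ P^{\otimes m}\in U\}.\tag{2}$$

**Base Encoder** Let $e_1,\dots,e_d$ be a basis of the column space of $M_2$, which is $\operatorname{span}\{P_k:\pi_k>0\}$. Set $f(x)=(e_1(x),\dots,e_d(x))$. Summing out $m-1$ coordinates in Eq. 2 shows that each $P\in\mathcal C$ lies in this span. Hence $P(x)=w(P)^\top f(x)$ for a unique $w(P)\in\mathbb R^d$.

**Set Encoder** Let $\hat P:\mathcal X^S\to\mathcal C$ be the Le Cam–Birgé estimator over $\mathcal C$ (Appendix A.1). For a multiset $\mathbf H$ of $S$ feature vectors, let $\varphi(\mathbf H)$ be the average of $w(\hat P(x_1,\dots,x_S))$ over all sequences whose features form $\mathbf H$. Given support features $\mathbf H_1,\mathbf H_2$, we predict
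$$\hat y(x)=\arg\max_{c}\ \varphi(\mathbf H_c)^\top f(x).\tag{3}$$
This has the form of the Set-SimCLR classifier before fine-tuning.

### 3.3 Theoretical Guarantees

**Theorem 1.** *For every model and every pair of classes of positive probability, the classifier in Eq. 3 satisfies*
$$\mathbb E[\operatorname{exc}(\hat y)]\le C\min\Big\{1,\sqrt{D/S}\Big\}.$$

We prove this in Appendix A. The main step shows that $N$ well-separated distributions in a small Hellinger ball can be interpolated by polynomials of degree $O(\log N)$, regardless of the radius. Macaulay's theorem limits the number of independent polynomials on $\mathcal C$, which forces $\log N=O(D)$.

**Theorem 2.** *Let $K,V\ge2$.*

*(a) For every $S\ge1$, even on models whose classes of positive probability are equally likely,*
$$\mathcal E(K,V,S)\ge\frac1{256}\min\Big\{1,\sqrt{\max\{K^{1/m},\ln K\}/S}\Big\}.$$

*(b) For every $S\ge K^{21}$, with unequal class probabilities allowed,*
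$$\mathcal E(K,V,S)\ge\frac1{1500}\sqrt{D/S}.$$

The proof is in Appendix B. Since $D\le mK^{1/m}$, Theorems 1 and 2(a) differ by at most a factor $C\sqrt m$. Part (b) removes that factor for large $S$.

Theorem 2 allows any use of all $V$ views. Theorem 1 uses only the column space of the matrix formed by two halves. In the matching regimes, the equal split thus loses only a constant factor, and an additional odd view does not improve the worst-case rate.

## 4 Comparisons

### 4.1 Comparison to a Supervised Oracle

Consider an oracle that knows the entire model, but not $k_1,k_2$. Its minimax excess error has order $\min\{1,\sqrt{\ln K/S}\}$. For the upper bound, run the proof of Theorem 1 with $\mathcal C$ replaced by the list of classes, which has at most $K$ elements. For the lower bound, use the full cube in Appendix B.2. There all sign flips give the same collection of classes, so knowing it reveals nothing about the flip.

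We have $D/\ln K=(e^x-1)/x$ with $x=(\ln K)/m$. For $S\ge K^{21}$, UML therefore matches the oracle's worst-case rate within a constant factor if and only if $V=\Omega(\log K)$.

### 4.2 Comparison to Mean Pooling

Call a learner a *span learner* for $f$ if it predicts label 1 exactly when $w^\top f(x)+b\ge0$, where $w$ lies in the span of the $2S$ support features. This includes mean pooling. It also includes any number of gradient descent steps on a linear head initialized at zero or at the class means, with or without weight decay, since each step stays in the span.

**Theorem 3.** *For every $K\ge2$ there is a model with $K$ equally likely classes such that, for every encoder $f$ of any dimension, every span learner for $f$ satisfies*
$$\mathbb E[\operatorname{exc}(\hat y)]\ge\tfrac18-C\sqrt{S/K}.$$

The encoder may be chosen with full knowledge of the model. The proof, in Appendix C, combines the span restriction of Warmuth & Vishwanathan (2005) with sign-pattern counting in the spirit of Ben-David et al. (2002). Table 1 collects the consequences.

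Table 1: Worst-case number of shots for a sufficiently small constant excess error.

| Learner | Views | Shots |
|---|---|---|
| Span learner, any base encoder | any | $\Omega(K)$ |
| Optimal UML | 2 or 3 | $\Theta(K)$ |
| Optimal UML | 4 or 5 | $\Theta(K^{1/2})$ |
| Optimal UML | 8 or 9 | $\Theta(K^{1/4})$ |
| Optimal UML | at least $2\ln K$ | $\Theta(\log K)$ |
| Oracle | – | $\Theta(\log K)$ |

## 5 Conclusion

In the latent class model, a fixed number $V$ of views gives a minimax shot complexity of order $K^{1/\lfloor V/2\rfloor}/\varepsilon^2$. A set encoder attains it, while for $V\ge4$ no span learner does.

Two questions remain open. For growing $V$ and $S<K^{21}$, our error bounds can differ by a factor $O(\sqrt m)$. Also, the upper bound is information-theoretic: we do not show that gradient training finds our encoder, and Appendix A.4 shows only that some finite amount of unlabeled data suffices.

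## A On the Upper Bound

### A.1 Two Classical Results

Write $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for the Hellinger distance. Then $h\le\sqrt2$, $\|P-Q\|_1\le2h$, and $\sum_x\sqrt{P(x)Q(x)}=1-h^2/2$. Call a finite set $T$ of distributions a *local packing* if, for some $r>0$, it lies in a Hellinger ball of radius $r$ and its distinct elements are at distance at least $r/2$.

**Le Cam–Birgé theorem** (Le Cam, 1973; Birgé, 2006). Let $\kappa\ge1$, and suppose every local packing in a compact family $\mathcal C$ has at most $e^\kappa$ elements. Then there is a $\mathcal C$-valued estimator from $S$ i.i.d. samples with $\mathbb E_P\,h^2(\hat P,P)\le C\kappa/S$ for all $P\in\mathcal C$.

**Macaulay's theorem** (see Bruns & Herzog, 1998, Section 4.2). Let $H(j)$ be the dimension of the degree-$j$ part of a polynomial ring over a field modulo a homogeneous ideal. If $H(m)\le\binom{n+m}{m}$ for integers $m\ge1$ and $n\ge0$, then $H(j)\le\binom{n+j}{j}$ for all $j\ge m$.

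### A.2 Local Packings of the Candidate Set

**Lemma 1.** *Every local packing $T$ in the set $\mathcal C$ of Eq. 2 satisfies $\ln|T|\le15\lceil D\rceil$.*

*Proof.* Put $n=\lceil D\rceil$ and $N=|T|$. Let $P_0$ and $r$ be the center and radius of the ball. We may assume $N\ge2$, and then $r^2\le8$.

*Step 1: counting polynomials.* Let $H(j)$ be the dimension of the space of functions on $T$ given by homogeneous polynomials of degree $j$ in $(P(x))_{x\in\mathcal X}$. Since $\sum_xP(x)=1$, this space contains all polynomial functions of degree at most $j$. In particular, $H$ is nondecreasing. Moreover,
$$H(m)=\dim\operatorname{span}\{P^{\otimes m}:P\in T\}\le K\le(1+n/m)^m\le\min\Big\{e^n,\binom{n+m}m\Big\}.$$
Apply Macaulay's theorem to the ideal of forms vanishing on $T$. It gives
$$H(j)\le\max\Big\{e^n,\binom{n+j}j\Big\}\quad\text{for all }j.\tag{4}$$

*Step 2: testing.* Let $t=\lceil8\ln(8N)/r^2\rceil$. Partition $\mathcal X^t$ into maximum-likelihood regions $(E_Q)_{Q\in T}$. For distinct $P,Q\in T$,
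$$P^{\otimes t}(E_Q)\le\sum_{\mathbf x\in\mathcal X^t}\sqrt{P^{\otimes t}(\mathbf x)Q^{\otimes t}(\mathbf x)}\le e^{-tr^2/8}\le\frac1{8N}.$$
Thus each row of the matrix $(P^{\otimes t}(E_Q))_{P,Q}$ is within $1/4$, in $\ell_1$, of the corresponding row of the identity.

*Step 3: reducing the degree.* Fix $P\in T$, and put $a=\sqrt{P_0}$ and $b=\sqrt P-\sqrt{P_0}$. Then $2\langle a,b\rangle=-\|b\|_2^2$ and $\|b\|_2\le r$. For complex $z$ we have, coordinatewise,
$$P_0+z(P-P_0)=(a+zb)^2+(z-z^2)b^2.$$
When $|z|=2$, it follows that
$$\|P_0+z(P-P_0)\|_1\le1+\big(-\operatorname{Re}z+|z|^2+|z-z^2|\big)\|b\|_2^2\le1+12r^2.$$
Expand $(P_0+z(P-P_0))^{\otimes t}=\sum_jz^jF_j(P)$. The entries of $F_j(P)$ are real polynomials of degree at most $j$ in $P$, and $\sum_jF_j(P)=P^{\otimes t}$. Cauchy's integral formula on $|z|=2$ gives $\|F_j(P)\|_1\le2^{-j}e^{12tr^2}$. With $J=\lceil18tr^2\rceil+3$, we obtain
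$$\Big\|P^{\otimes t}-\sum_{j\le J}F_j(P)\Big\|_1\le2^{-J}e^{12tr^2}\le\frac18.\tag{5}$$
Since $tr^2\le8\ln(8N)+8$, we also have $J\le144\ln N+448\le800\ln N$.

*Step 4: comparing dimensions.* Define $A_{PQ}=\sum_{j\le J}\sum_{\mathbf x\in E_Q}F_j(P)(\mathbf x)$. By Step 2 and Eq. 5, each row of $A$ is within $3/8$ of the corresponding row of the identity in $\ell_1$. Hence $A$ is invertible. Its columns are $N$ linearly independent polynomial functions on $T$ of degree at most $J$, so $N\le H(J)$.

By Eq. 4, either $N\le e^n$, or, with $u=1/1600$,
$$N\le\binom{n+J}{n}\le u^{-n}(1+u)^{n+J}\le1601^n\,e^{J/1600}\le1601^n\sqrt N.$$
In both cases $N\le e^{15n}$. □

### A.3 Proof of Theorem 1

*Proof.* Since $D\ge\ln2$, we have $\lceil D\rceil\le3D$. Lemma 1 and the Le Cam–Birgé theorem give $\mathbb E_P\|\hat P-P\|_1\le C\sqrt{D/S}$ for all $P\in\mathcal C$.

The likelihood $\prod_iw(P)^\top f(x_i)$ depends only on the multiset $\mathbf H$ of features. Given $\mathbf H$, the sample is therefore uniform on the sequences with that multiset. Thus $\tilde P:=\varphi(\mathbf H)^\top f$ equals $\mathbb E[\hat P\mid\mathbf H]$, and Jensen's inequality gives
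$$\mathbb E_P\|\tilde P-P\|_1\le C\sqrt{D/S}.$$

Let $\tilde P_1,\tilde P_2$ be these estimates for the two labels. If Eq. 3 selects the less likely label at $x$, then
$$|P_{k_1}(x)-P_{k_2}(x)|\le|\tilde P_1(x)-P_{k_1}(x)|+|\tilde P_2(x)-P_{k_2}(x)|.$$
Substituting this into Eq. 1, and noting that $\operatorname{exc}\le1$, proves the theorem. □

### A.4 Finitely Many Unlabeled Groups

Fix $\mathcal X,K,V,S$ and $\varepsilon>0$, and let $\beta$ be the bound in Theorem 1. The models form a compact set. Both $M_V$ and the expected excess error of a fixed meta-test rule are continuous in the model. Let $\mathcal M$ be the compact set of possible laws $M_V$.

For $M\in\mathcal M$, consider the models on which the rule built from $M$ has expected excess error at least $\beta+\varepsilon$. Their image in $\mathcal M$ is compact and omits $M$. Let $O_M$ be its complement. By the Lebesgue number lemma, there is $\eta>0$ such that every $\eta$-ball of $\mathcal M$ lies in some $O_M$.

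With enough groups, the projection of the empirical law onto $\mathcal M$ is within $\eta$ of $M_V$ with probability at least $1-\varepsilon$, uniformly over models. Choose $O_M$ containing the $\eta$-ball around this projection, and use the rule built from $M$. Its expected excess error is at most $\beta+2\varepsilon$.

## B On the Lower Bounds

### B.1 Hiding Signs from the Unlabeled Data

Call a finite positive measure $\mu$ on $[-1,1]^n$ *balanced* if $\int u^\alpha\,d\mu=0$ for every multi-index $\alpha$ that has an odd entry and satisfies $|\alpha|\le2m+1$. The following reduction uses Assouad's method.

**Lemma 2.** *Let $\rho=\frac14\min\{1,\sqrt{n/S}\}$. Suppose $\mu$ is a balanced probability measure with at most $K$ atoms, and $\mu\ge\nu/2$ for a mean-zero probability measure $\nu$ on $\{\pm\rho\}^n$. Then $\mathcal E(K,V,S)\ge\rho/32$.*

*Proof.* Take $\mathcal X=\{1,\dots,n\}\times\{\pm1\}$ and $P_u(i,s)=(1+su_i)/(2n)$. For $a\in\{\pm1\}^n$, consider the model whose random class is $P_{a\odot u}$, where $u\sim\mu$ and $\odot$ is the coordinatewise product.

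Each entry of $P_{a\odot u}^{\otimes V}$ is a polynomial in $a\odot u$ of degree at most $V\le2m+1$. Since $\mu$ is balanced, $M_V$ does not depend on $a$. The learner thus applies the same meta-test rule in all these models. We bound its excess error on average over a uniform $a$.

Fix $u,u'\in\{\pm\rho\}^n$, and let the task have classes $P_{a\odot u}$ and $P_{a\odot u'}$. Take a coordinate $i$ with $u_i=-u_i'$. At each of the two points $(i,\pm1)$, the class distributions differ by $\rho/n$, and flipping $a_i$ reverses the Bayes label. With the other signs fixed, the Kullback–Leibler divergence between the two laws of the support set is
$$2S\cdot\frac\rho n\ln\frac{1+\rho}{1-\rho}\le\frac{6S\rho^2}n\le\frac38.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. On average over $a_i$, the learner therefore selects the less likely label at each of the two points with probability at least $1/4$. Coordinate $i$ contributes at least $\rho/(4n)$ to the expectation of Eq. 1.

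Under $\nu\otimes\nu$, the expected number of such coordinates is $n/2$. Since $\mu\otimes\mu\ge(\nu\otimes\nu)/4$ and the excess error is nonnegative, the average excess error is at least $\frac14\cdot\frac n2\cdot\frac\rho{4n}=\frac\rho{32}$. □

### B.2 Proof of Theorem 2(a)

*Proof.* We apply Lemma 2 with $\mu=\nu$ in two ways.

First, take the uniform measure on the full cube $\{\pm\rho\}^n$, with $n=\lfloor\log_2K\rfloor\ge\max\{1,(\ln K)/2\}$. It is balanced and has at most $K$ atoms. This already suffices when $K^{1/m}\le4$.

Otherwise, choose a power of two $n\ge2$ with $K^{1/m}/4\le n\le K^{1/m}/2$. Following Alon et al. (1986), index the coordinates by the field $\mathbb F_n$ and set
$$u_x=\rho\,(-1)^{\,b+\operatorname{Tr}(c_1x+c_2x^3+\dots+c_mx^{2m-1})}.$$
Here $b\in\mathbb F_2$ and $c_1,\dots,c_m\in\mathbb F_n$ are independent and uniform, and $\operatorname{Tr}$ is the trace to $\mathbb F_2$. The law of $u$ is uniform on at most $2n^m\le K$ points.

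To see that it is balanced, let $I$ be the set of coordinates where $\alpha$ is odd, with $1\le|I|\le2m+1$. If $\mathbb E u^\alpha\ne0$, then $|I|$ is even and $\sum_{x\in I}x^j=0$ for all odd $j<2m$. Squaring extends this to all $1\le j\le2m$. But $I\setminus\{0\}$ has between 1 and $2m$ elements, which contradicts the invertibility of its Vandermonde matrix.

One of these constructions has $n\ge\frac14\max\{K^{1/m},\ln K\}$, and Lemma 2 gives the claim. □

### B.3 Doubling the Dimension

To gain the remaining factor of $m$, we repeatedly duplicate every coordinate and then restore balance with few atoms. Put $q=2m+1$ and
$$\mathsf B(\mu)=\sum_{0<|\alpha|\le q}\Big|\int u^\alpha\,d\mu\Big|.$$
There are $\binom{4m+1}{2m}\le16^m$ monomials of degree at most $q$ in $2m$ variables.

**Lemma 3.** *Let $(\tau_\alpha)_{0<|\alpha|\le q}$ be real numbers indexed by monomials in $2m$ variables. There is a positive measure $\sigma$ on $[-1,1]^{2m}$ with at most $16^m$ atoms and mass $16^m6^q\|\tau\|_1$ such that $\int u^\alpha\,d\sigma=-\tau_\alpha$ whenever $|\alpha|\le q$ and $\alpha$ has an odd entry.*

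*Proof.* View $\tau$ as a linear functional on polynomials of degree at most $q$, with $\tau(1)=0$. Let $\gamma$ be the product arcsine probability measure, and let $T_\beta(u)=\prod_iT_{\beta_i}(u_i)$ be the products of Chebyshev polynomials, which are orthogonal under $\gamma$.

For $|\beta|\le q$ we have $|T_\beta|\le1$ on the cube and $\int T_\beta^2\,d\gamma\ge2^{-q}$. By the three-term recurrence, the coefficients of $T_\beta$ have absolute sum at most $3^q$. Consequently,
$$g=\sum_{|\beta|\le q}\frac{\tau(T_\beta)}{\int T_\beta^2\,d\gamma}\,T_\beta$$
satisfies $|g|\le\lambda:=16^m6^q\|\tau\|_1$ on the cube, and $\int pg\,d\gamma=\tau(p)$ whenever $\deg p\le q$.

Since $\gamma$ is invariant under sign changes, the positive measure $(\lambda-g)\gamma$ has the required mass and moments. If $\lambda>0$, its normalized vector of nonconstant moments lies in the convex hull of the monomial vectors of points of the cube. This vector has at most $16^m-1$ entries, so Carathéodory's theorem gives a measure with the same mass and moments and at most $16^m$ atoms. If $\lambda=0$, take $\sigma=0$. □

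**Lemma 4.** *Let $k\ge m$ and let $\mu$ be balanced on $[-1,1]^k$. Let $\mu'$ be its image under $u\mapsto(u_1,u_1,\dots,u_k,u_k)$. There is a positive measure $\sigma$ on $[-1,1]^{2k}$ with at most $16^m\binom km$ atoms such that $\mu'+\sigma$ is balanced. Both the mass of $\sigma$ and $\mathsf B(\mu'+\sigma)$ are at most $2^{20m}\mathsf B(\mu)$.*

*Proof.* For $|\alpha|\le q$, the $\alpha$-moment of $\mu'$ is the $\bar\alpha$-moment of $\mu$, where $\bar\alpha_i=\alpha_{2i-1}+\alpha_{2i}$. It is nonzero only if all $\bar\alpha_i$ are even. In that case $\alpha$ involves at most $m$ of the $k$ coordinate pairs, because $|\alpha|\le2m+1$. Each $\bar\alpha$ has $\prod_i(\bar\alpha_i+1)\le2^q$ preimages, so $\mathsf B(\mu')\le2^q\mathsf B(\mu)$.

Assign each $\alpha$ with $|\alpha|\le q$, an odd entry and a nonzero $\mu'$-moment to one set $I$ of $m$ pairs containing its support. For each $I$, apply Lemma 3 to its $2m$ coordinates. Take $\tau_\alpha$ to be the $\mu'$-moment when $\alpha$ is assigned to $I$, and zero otherwise. Set all other coordinates to zero, call the resulting measure $\sigma_I$, and put $\sigma=\sum_I\sigma_I$.

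Suppose $|\alpha|\le q$ and $\alpha$ has an odd entry. Its $\sigma_I$-moment cancels its $\mu'$-moment if $\alpha$ is assigned to $I$, and vanishes otherwise. Hence $\mu'+\sigma$ is balanced.

The mass of $\sigma$ is at most $16^m6^q\,\mathsf B(\mu')\le16^m12^q\,\mathsf B(\mu)$. Each $\mathsf B(\sigma_I)$ is at most $16^m$ times the mass of $\sigma_I$. Using $q\le3m$, we conclude that
$$\mathsf B(\mu'+\sigma)\le(2^q+256^m12^q)\,\mathsf B(\mu)\le2^{20m}\,\mathsf B(\mu).\qquad\square$$

### B.4 Proof of Theorem 2(b)

*Proof.* It suffices to meet the hypothesis of Lemma 2 with $D/128\le n\le K$. Indeed, then $n\le S$ and
$$\frac\rho{32}=\frac1{128}\sqrt{n/S}\ge\frac1{1500}\sqrt{D/S}.$$

If $K^{1/m}<64$, then $D\le K^{1/m}\ln K\le64\ln K$, and the full cube from Appendix B.2 works.

Otherwise put $L=\lfloor\log_2K^{1/m}\rfloor-6\ge0$ and $n=m2^L$. Then $(64\cdot2^L)^m\le K$ and $D/128\le n\le K$. Define $\rho$ as in Lemma 2. Let $\mu_0$ be uniform on $\{\pm\rho\}^m$. It is balanced, and $\mathsf B(\mu_0)\le16^m\rho^2$.

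Applying Lemma 4 a total of $L$ times gives a balanced measure $\nu+\omega$ on $[-1,1]^n$. Here $\nu$ is the image of $\mu_0$ under the duplications, so it is a mean-zero probability measure on $\{\pm\rho\}^n$. The positive measure $\omega$ collects the images of the corrections. Since $\binom{m2^l}m\le(e2^l)^m$, the total number of atoms is at most
$$2^m+16^m\sum_{l=0}^{L-1}(e2^l)^m\le2^m+(16e\,2^L)^m\le K.$$
The mass of $\omega$ is at most
$$16^m\rho^2\sum_{l=1}^{L}2^{20ml}\le2\cdot16^m\,2^{20mL}\rho^2\le K^{20}\rho^2\le K^{21}/S\le1.$$
Normalizing $\nu+\omega$ therefore gives a balanced probability measure $\mu\ge\nu/2$ with at most $K$ atoms, as required. □

## C Proof of Theorem 3

We use the following consequence of Dudley's inequality (Vershynin, 2018, Section 8.3). If $\Sigma\subset\{\pm1\}^K$ has VC dimension at most $v$, where $v\ge1$, and $x$ is uniform on $\{\pm1\}^K$, then
$$\mathbb E\max_{s\in\Sigma}\frac1K\sum_{k}s_kx_k\le C\sqrt{v/K}.\tag{6}$$

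*Proof.* Let $\mathcal X=\{\pm1\}^K$, and let the equally likely classes be $P_k(x)=2^{-K}(1+x_k)$. The Bayes accuracy is $3/4$ for distinct classes and $1/2$ for equal ones. Its average is therefore at least $5/8$.

Draw $\xi_1,\dots,\xi_{2S}$ independently and uniformly from $\mathcal X$, independently of the task. If the $j$-th support example comes from class $k$, generate it as $(\xi_j)_k\,\xi_j$, which has law $P_k$. Condition on all $\xi_j$ and on the learner's randomness. Define
$$\psi(x)=\Big(1,\ \big(f(\xi_j)^\top f(x),\ f(-\xi_j)^\top f(x)\big)_{j\le2S}\Big)\in\mathbb R^{4S+1}.$$
Encode labels 1 and 2 as $+1$ and $-1$, and set $\operatorname{sgn}(0)=1$. On the task $(k,k')$, a span learner outputs $g_{kk'}(x)=\operatorname{sgn}(v_{kk'}^\top\psi(x))$ for a vector $v_{kk'}$ that does not depend on $x$. With $x$ uniform on $\mathcal X$, its accuracy is
$$\frac12+\frac14\,\mathbb E_x\big[g_{kk'}(x)(x_k-x_{k'})\big].$$

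For fixed $k'$, the set $\{(\operatorname{sgn}(v_{kk'}^\top z))_{k\le K}:z\in\mathbb R^{4S+1}\}$ has VC dimension at most $4S+1$. By Eq. 6, the average over $k$ of $\mathbb E_x[g_{kk'}(x)x_k]$ is at most $C\sqrt{S/K}$. For fixed $k$, the same argument bounds the average over $k'$ of $\mathbb E_x[-g_{kk'}(x)x_{k'}]$.

The learner's average accuracy is thus at most $1/2+C\sqrt{S/K}$. Subtracting this from the average Bayes accuracy proves the theorem. □
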